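\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\supp}{supp}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}

\begin{document}

\title{Phase Retrieval in $\ell_2(\RR)$ by Two Sparse Riesz Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A family of vectors is $k$-sparse if each member has at most $k$ non-zero coordinates. Two bases doing phase retrieval in $\RR^n$ need, on average, at least $n/2$ non-zero coordinates per vector. For a $k$-sparse and an $l$-sparse Riesz basis of real $\ell_2$, where $k\le l<\infty$, we show that
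\begin{enumerate}
\item their union can do phase retrieval if and only if $k\ge 3$;
\item it can do so with Riesz bounds arbitrarily close to $1$ if and only if $k\ge3$ and $l\ge 4$, and it never does so when one of the bases is orthogonal;
\item for $k=l=3$ and $0<\rho_1,\rho_2\le1$, it can do so with the two synthesis operators at distances less than $\rho_1$ and $\rho_2$ from the identity if and only if $\rho_1^2+\rho_2^2>1$.
\end{enumerate}
\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval for frames goes back to Balan, Casazza and Edidin \cite{BCE}, and was studied in infinite dimensional Hilbert spaces by Cahill, Casazza and Daubechies \cite{CCD}. Botelho-Andrade, Casazza, Cheng, Haas and Tran \cite{BCCHT} gave two economical families doing phase retrieval in real $\ell_2$. The first is $\{e_i+e_j\}_{i<j}$ \cite[Example 2.9]{BCCHT}. Its vectors have two non-zero coordinates and none of them can be removed, but it is not a finite union of Riesz sequences. The second consists of three Riesz sequences which are small perturbations of the unit vectors \cite[Proposition 5.2]{BCCHT}, but the sizes of its supports are unbounded. They asked whether two Riesz bases are enough \cite[Problem 5.1]{BCCHT}.

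If the supports are unrestricted, a positive answer already follows from work on unsigned samples begun by Thakur \cite{T}. A real function in $L_2(\RR)$ with spectrum in $[-\frac12,\frac12]$ is determined up to sign by its absolute values on $\frac12\mathbb Z$ \cite[Proposition 1]{ADGT}. Its values on $\mathbb Z$ and on $\mathbb Z+\frac12$ are its coefficients in two orthonormal bases. (In complex $\ell_2$, two orthonormal bases never suffice \cite[Proposition 3]{LOPT}.) For bounded supports, the closest result we know is due to Freeman and Taylor \cite[Theorem 3.1]{FT}. They show that a single Riesz basis made of $e_1$ and vectors $e_n+\alpha_ne_1$ does stable phase retrieval on a set of signals concentrated near the span of $e_1$.

In this paper we determine how far the two examples of \cite{BCCHT} can be improved at the same time, for phase retrieval on all of $\ell_2$. We find:
\begin{enumerate}
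\item how sparse two Riesz bases doing phase retrieval can be;
\item how sparse they can be if they are almost orthonormal;
\item how close the sparsest pairs can come to the unit vector basis.
\end{enumerate}

All spaces are real. We write $\{e_i\}_{i=1}^\infty$ for the unit vector basis of $\ell_2$, $x(i)$ for the $i$th coordinate of $x$, $c_{00}$ for the finitely supported vectors, and $[N]=\{1,\dots,N\}$. The symbol $\lspan$ denotes the algebraic span. A union $X\cup Y$ is an indexed family, so a vector common to $X$ and $Y$ is counted twice.

\begin{definition}
A sequence $X=\{x_i\}_{i=1}^\infty$ is a {\bf Riesz sequence} with bounds $0<A\le B<\infty$ if
\[ A\sum_i c_i^2\le \Big\|\sum_i c_ix_i\Big\|^2\le B\sum_i c_i^2\quad\mbox{for all } c\in c_{00},\]
and a {\bf Riesz basis} if it is also complete in $\ell_2$. We put $\kappa(X)=B/A$ for the optimal bounds. The {\bf synthesis operator} is given by $T_Xe_i=x_i$. We call $X$ {\bf $k$-sparse} if $|\supp x_i|\le k$ for all $i$.
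\end{definition}

If $\|I-T_X\|<1$, then $T_X$ is invertible and so $X$ is a Riesz basis.

\begin{definition}
A family $Z$ in $\ell_2$ does {\bf phase retrieval} if the numbers $|\langle x,z\rangle|$, $z\in Z$, determine every $x\in\ell_2$ up to sign. A pair of vectors $(u,v)$ {\bf splits} $Z$ if each member of $Z$ is orthogonal to $u$ or to $v$.
\end{definition}

Since $\langle x,z\rangle^2-\langle y,z\rangle^2=\langle x+y,z\rangle\langle x-y,z\rangle$, a family does phase retrieval if and only if no pair of non-zero vectors splits it. Equivalently, it is not the union of two incomplete families. This is the complement property of \cite{BCE,CCD}, and we use it throughout.

Our main results are the following.

\begin{theorem}\label{main1}
Let $k\le l$ be positive integers. Consider pairs consisting of a $k$-sparse Riesz basis $X$ and an $l$-sparse Riesz basis $Y$ of $\ell_2$ such that $X\cup Y$ does phase retrieval.
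\begin{enumerate}
\item Such pairs exist if and only if $k\ge3$.
\item Such pairs exist with both $\kappa(X)$ and $\kappa(Y)$ arbitrarily close to $1$ if and only if $k\ge3$ and $l\ge4$. If $k=l=3$, then $\max\{\kappa(X),\kappa(Y)\}\ge 3/2$.
\item In such a pair, neither basis is orthogonal.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{main2}
For $0<\rho_1,\rho_2\le 1$, the following are equivalent:
\begin{enumerate}
\item There are $3$-sparse Riesz bases $X,Y$ of $\ell_2$ such that $X\cup Y$ does phase retrieval, $\|I-T_X\|<\rho_1$ and $\|I-T_Y\|<\rho_2$.
\item $\rho_1^2+\rho_2^2>1$.
\end{enumerate}
\end{theorem}

The examples are in Section \ref{do} and the lower bounds are in Section \ref{fail}. We do not determine the best constant in place of $3/2$; see Section \ref{open}.

\section{Sparse Riesz Bases Which Do Phase Retrieval}\label{do}

The examples of this section have no finite dimensional counterpart.

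\begin{remark}
Suppose $Z$ does phase retrieval in $\RR^n$. For each coordinate $c$, the vectors with $z(c)=0$ do not span, so those with $z(c)\ne0$ do. Hence the members of $Z$ have at least $n^2$ non-zero coordinates in total. For two bases, this is at least $n/2$ per vector on average.
\end{remark}

Our construction alternates two steps. The first forces any pair which splits the family to have disjoint supports, as if $\{e_i\}_{i=1}^\infty$ had been added as a third basis. The second rules out non-zero pairs with disjoint supports.

\begin{definition}
For $a,b\in\NN$ and $\delta>0$, an {\bf $(a,b,\delta)$-pair} is a pair $(u,v)$ in $\ell_2$ with
\[ \|u\|\le1,\quad \|v\|\le1,\quad |u(a)|\ge\delta,\quad |v(b)|\ge\delta.\]
A {\bf partial system} consists of a set $F=[N]$, a proper subset $D$ of $F$ containing $1$, and vectors $x_m,y_m$ $(m\in D)$ supported in $F$, such that the family of $2|D|-1$ vectors
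\[ Z_D=\{x_m\}_{m\in D}\cup\{y_m\}_{m\in D\setminus\{1\}}\]
is linearly independent.
\end{definition}

\subsection{Separating the Supports}

The first step is a dimension count, in the spirit of the genericity arguments of \cite{BCE}. Because the vectors already chosen are independent, one free parameter in each new vector is enough.

\begin{lemma}\label{separate}
Suppose we are given a partial system, $c\in D$ and $\delta>0$. Let $m',m''$ $(m\in F\setminus D)$ be distinct coordinates outside $F$. Then there are real numbers $\alpha_m,\beta_m$ and $t>0$, all arbitrarily small, such that no $(c,c,\delta)$-pair splits the family formed by $Z_D$ and the vectors
\[ x_m=e_m+\alpha_me_c+te_{m'},\qquad y_m=e_m+\beta_me_c+te_{m''}\qquad (m\in F\setminus D).\]
\end{lemma}

\begin{proof}
Put $r=|F\setminus D|$, and first take $t=0$. For a partition $Z_D=Z_1\cup Z_2$, let
\[ W=\{(u,v)\in\RR^F\times\RR^F:\ u\perp Z_1,\ v\perp Z_2,\ u(c)=v(c)=1\}.\]
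Since $Z_D$ is independent, $W$ is either empty or an affine space of dimension
\[ (|F|-|Z_1|-1)+(|F|-|Z_2|-1)=2r-1.\]
If $(u,v)\in W$ also splits the new vectors, then $\alpha_m,\beta_m\in\{-u(m),-v(m)\}$ for all $m\in F\setminus D$. So $(\alpha,\beta)\in\RR^{2r}$ lies in one of finitely many linear images of $W$. As the partition varies, we get finitely many proper affine subspaces of $\RR^{2r}$. Fix an arbitrarily small $(\alpha,\beta)$ outside all of them. By scaling, when $t=0$ no pair in $\RR^F$ with $u(c)v(c)\neq0$ splits the family.

Now suppose that for a sequence $t_n\to0$ the family with $t=t_n$ is split by a $(c,c,\delta)$-pair $(u_n,v_n)$. Along a subsequence, the restrictions to $F$ converge to a pair $(u,v)$ with $u(c)v(c)\ne0$. The coordinates outside $F$ contribute at most $t_n$ in absolute value to each inner product. So $(u,v)$ splits the family with $t=0$, a contradiction. Hence every sufficiently small $t>0$ works.
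\end{proof}

\subsection{Ruling Out Disjoint Supports}

If one vector may have four non-zero coordinates, the second step is short. The term $te_f$ below is there to keep the system independent.

\begin{lemma}\label{four}
Let $a,b,h,f$ be distinct coordinates, let $\delta,s>0$, and let $0<t<s\delta$. Then no $(a,b,\delta)$-pair with disjoint supports splits the vectors
\[ p=e_h+s(e_a+e_b),\qquad q=e_h-s(e_a+e_b)+te_f.\]
\end{lemma}

\begin{proof}
Suppose $(u,v)$ is such a pair and splits $\{p,q\}$. Then $u(b)=v(a)=0$, and by symmetry we may assume $v(h)=0$. Now $\langle v,p\rangle=sv(b)\ne0$ and $|\langle v,q\rangle|\ge s\delta-t>0$. So $u$ is orthogonal to both $p$ and $q$. But $|\langle u,p-q\rangle|\ge 2s\delta-t>0$.
\end{proof}

With three non-zero coordinates we argue differently. We force $u$ to repeat one value so many times that it leaves the unit ball.

\begin{lemma}\label{chain}
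Let $\sigma,\tau>0$ with $\sigma^2+\tau^2=1$. Let $\delta,\gamma,s>0$ and $0<t<s\delta/2$, and let $L\in\NN$ satisfy $L\gamma^2\delta^2>1$. Given distinct coordinates $a,b,h_0,\dots,h_{2L},f_0,\dots,f_{2L}$, define for $0\le j\le 2L$
\[ p_j=\begin{cases}
e_{h_0}-\gamma e_a+se_b & \mbox{if } j=0,\\
\tau^2e_{h_j}-\sigma\tau e_{h_{j-1}}+se_b & \mbox{if $j$ is odd},\\
\sigma^2e_{h_j}-\sigma\tau e_{h_{j-1}}+se_b & \mbox{if $j\ge2$ is even},
\end{cases}
\]
and
\[ q_j=e_{h_j}+se_a+te_{f_j}.\]
Then no $(a,b,\delta)$-pair with disjoint supports splits these vectors.
\end{lemma}

\begin{proof}
Suppose $(u,v)$ is such a pair and splits them. Again $u(b)=v(a)=0$. If $|v(h_j)|>t$ for some $j$, then $u(h_j)=0$, and
\[ |\langle u,q_j\rangle|\ge s\delta-t>0,\qquad |\langle v,q_j\rangle|\ge |v(h_j)|-t>0,\]
which is impossible. So $|v(h_j)|\le t$ for all $j$. It follows that $|\langle v,p_j\rangle|\ge s\delta-2t>0$, and hence $u\perp p_j$, for all $j$.

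Thus $u(h_0)=\gamma u(a)$, and the ratio $u(h_j)/u(h_{j-1})$ is $\sigma/\tau$ for odd $j$ and $\tau/\sigma$ for even $j\ge2$. So $u(h_j)=\gamma u(a)$ for every even $j$. This gives $\|u\|^2\ge L\gamma^2\delta^2>1$, a contradiction.
\end{proof}

\subsection{The Examples}

\begin{theorem}\label{examples}
Let $\epsilon,\sigma,\tau>0$ with $\sigma^2+\tau^2=1$. There are sequences $X=\{x_m\}_{m=1}^\infty$ and $Y=\{y_m\}_{m=1}^\infty$ with $x_1=y_1=e_1$ such that $X\cup\{y_m\}_{m\ge2}$ does phase retrieval in $\ell_2$. They can be chosen to satisfy either one of the following:
\begin{enumerate}
\item $X$ is $3$-sparse, $Y$ is $4$-sparse, and
\[ \sum_{m=1}^\infty\left(\|x_m-e_m\|^2+\|y_m-e_m\|^2\right)<\epsilon^2.\]
\item $X$ and $Y$ are $3$-sparse, $\|I-T_X\|<\sigma+\epsilon$ and $\|I-T_Y\|<\tau+\epsilon$.
\end{enumerate}
In both cases, $X$ and $Y$ are Riesz bases when $\epsilon$ is small enough.
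\end{theorem}

\begin{proof}
Choose a sequence $(a_n,b_n)$ of ordered pairs of distinct positive integers in which every such pair occurs infinitely often. By inserting copies of $(1,2)$ we may assume $a_n\le n$ and $b_n\le n+1$.

Start with the partial system $D=\{1\}$, $F=\{1,2\}$, $x_1=y_1=e_1$. At the beginning of stage $n$ we will have a partial system with $[n]\subset D$ and $[n+1]\subset F$. We enlarge it in two steps, always taking the next unused integers as new coordinates.

First, apply Lemma \ref{separate} with $c=a_n$ and $\delta=1/n$. This defines $x_m$ and $y_m$ for all $m\in F\setminus D$.

Second, let $a=a_n$, $b=b_n$ and $\delta=1/n$. In case (1), take new coordinates $h,f$ and put $x_h=p$, $y_h=q$, with $p,q$ as in Lemma \ref{four}. In case (2), take new coordinates $h_j,f_j$ and vectors $p_j,q_j$ as in Lemma \ref{chain}, and put
\[ (x_{h_j},y_{h_j})=\begin{cases}(p_j,q_j)&\mbox{if $j$ is odd},\\ (q_j,p_j)&\mbox{if $j$ is even}.\end{cases}\]

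Add all new coordinates to $F$, and add the indices of all new vectors to $D$. List the new vectors with those of the first step first, followed by $p,q$ or by $p_0,\dots,p_{2L},q_0,\dots,q_{2L}$. Each has a non-zero coordinate at which all old vectors and all earlier vectors of the list vanish. So independence is preserved. The coordinates $m',m''$ lie in the new $F$ but not in the new $D$, and the new $D$ contains the old $F$. Thus we have a partial system as required for stage $n+1$. In the end $x_m$ and $y_m$ are defined for every $m\in\NN$, and they have the stated sparsity.

Next we fix the sizes of the parameters. Let $x_m^0,y_m^0$ be the vectors obtained from $x_m,y_m$ by deleting the terms with coefficients $\alpha_m,\beta_m,\gamma,s,t$. We arrange that the sum of $\|x_m-x_m^0\|^2+\|y_m-y_m^0\|^2$ over the indices treated at stage $n$ is less than $\epsilon^22^{-n}$. In Lemma \ref{chain} this is done by choosing first $\gamma$, then $L$, then $s$, and then $t$.

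In case (1), $x_m^0=y_m^0=e_m$, which gives the stated estimate. In case (2), the non-zero vectors $e_m-x_m^0$ are the vectors
\[ \sigma(\sigma e_{h_j}+\tau e_{h_{j-1}}),\qquad j\mbox{ odd},\]
from all the stages. They have norm $\sigma$ and pairwise disjoint supports. Likewise, the non-zero vectors $e_m-y_m^0$ have norm $\tau$ and pairwise disjoint supports. The operator norm is at most the Hilbert--Schmidt norm, so $\|I-T_X\|<\sigma+\epsilon$ and $\|I-T_Y\|<\tau+\epsilon$.

Finally, suppose a pair of unit vectors $(u,v)$ splits $X\cup\{y_m\}_{m\ge2}$. If $u(c)v(c)\ne0$ for some $c$, then $(u,v)$ is an $(a_n,a_n,1/n)$-pair for some $n$. This contradicts the first step of stage $n$. So $u$ and $v$ have disjoint supports. Choosing $a\in\supp u$ and $b\in\supp v$, we see that $(u,v)$ is an $(a_n,b_n,1/n)$-pair for some $n$. This contradicts the second step of stage $n$.
\end{proof}

In $\RR^n$ the least number of vectors doing phase retrieval is $2n-1$ \cite{BCE}. Our families are also two bases less one vector, and they are minimal in the same sense as $\{e_i+e_j\}_{i<j}$.

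\begin{corollary}
There is a $3$-sparse family, consisting of a Riesz basis and a Riesz sequence, which does phase retrieval in $\ell_2$ and has no proper subfamily doing phase retrieval.
\end{corollary}

\begin{proof}
Take $X\cup\{y_m\}_{m\ge2}$ from Theorem \ref{examples}(2), with $\epsilon$ small. If $x_i$ is removed, what remains is the union of the incomplete families $\{x_m\}_{m\ne i}$ and $\{y_m\}_{m\ge2}$. If $y_i$ is removed, then, as $x_1=y_1$, what remains is the union of the incomplete families $\{x_m\}_{m\ge2}$ and $\{y_m\}_{m\ne i}$.
\end{proof}

\section{Sparse Riesz Bases Which Fail Phase Retrieval}\label{fail}

We begin by showing that the independence maintained in Section \ref{do} is necessary.

\begin{lemma}\label{relations}
If $X$ and $Y$ are Riesz bases of $\ell_2$ and $X\cup Y$ does phase retrieval, then
\[ \dim(\lspan X\cap\lspan Y)\le1.\]
In particular, a set of $N$ coordinates contains the supports of at most $N+1$ members of $X\cup Y$.
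\end{lemma}

\begin{proof}
Otherwise there are finite sets $J,K$ such that $\lspan\{y_j\}_{j\in J}$ and $\lspan\{x_i\}_{i\in K}$ meet in dimension at least $2$. Choose $G\subset\NN\setminus K$ with $|G|=|J|-1$. The closed span of $\{x_i\}_{i\notin G}$ has codimension $|J|-1$, and adding $\{y_j\}_{j\in J}$ lowers this by at most $|J|-2$. The closed span of $\{y_j\}_{j\notin J}$ has codimension $|J|$, and adding $\{x_i\}_{i\in G}$ lowers this by at most $|J|-1$. So $X\cup Y$ is a union of two incomplete families, a contradiction.

It follows that any $r$ members of $X\cup Y$ span a space of dimension at least $r-1$, which gives the last statement.
\end{proof}

\subsection{Two Coordinates, and Orthogonal Bases}

\begin{theorem}\label{two}
Let $X,Y\subset c_{00}$ be Riesz bases of $\ell_2$. Then $X\cup Y$ fails phase retrieval in each of the following cases:
\begin{enumerate}
\item $X$ is $2$-sparse.
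\item $X$ is orthogonal and $k$-sparse for some $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $X\cup Y$ does phase retrieval. By Lemma \ref{relations}, $\lspan X$ has infinite codimension in $c_{00}$.

(1) Consider the graph on $\NN$ whose edges are the two-element supports of members of $X$. Unit vectors from the same component are proportional modulo $\lspan X$. So there are infinitely many components, and one of them, $K$, misses $\supp y_1\cup\supp y_2$. Since $X$ is complete, some $x_i$ is supported in $K$.

Choose $u\ne0$ orthogonal to $\{x_j\}_{j\neq i}$. The restriction of $u$ to $\NN\setminus K$ is orthogonal to all of $X$, so it is zero. Hence $u\perp y_1,y_2$, and $\{x_j\}_{j\ne i}\cup\{y_1,y_2\}$ is incomplete. So is $\{x_i\}\cup\{y_j\}_{j\ge3}$, a contradiction.

(2) We use the standard $\Delta$-system argument. Suppose a coordinate $c$ lies in the supports of infinitely many $x_i$. Since $X$ is $k$-sparse, there is a maximal set $K\ni c$ contained in infinitely many of these supports. By maximality, each coordinate outside $K$ lies in only finitely many of the supports containing $K$. So we can select infinitely many $x_i$ whose supports meet pairwise exactly in $K$. Their restrictions to $K$ are non-zero and pairwise orthogonal, which is impossible.

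Thus the expansion of each $e_c$ in the orthogonal basis $X$ is finite. So $\lspan X=c_{00}$, a contradiction.
\end{proof}

\begin{remark}
The bound $k$ is needed in (2). If we apply the Gram--Schmidt process to the union of the two orthonormal bases from the introduction, we get coordinates in which both consist of finitely supported vectors.
\end{remark}

\subsection{Three Coordinates}

We now show that a departure from orthonormality such as the one in Lemma \ref{chain} cannot be avoided. The first task is to find a set of coordinates on which the family has a simple structure.

\begin{lemma}\label{free}
Let $X$ and $Y$ be $3$-sparse Riesz bases such that $Z=X\cup Y$ does phase retrieval, and let $\eta>0$. There is a finite or infinite list $C$ of distinct coordinates, beginning with two points $a,b$, and for each $h\in C'=C\setminus\{a,b\}$ there is a member $z_h$ of $Z$, such that:
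\begin{enumerate}
\item The support of $z_h$ consists of $h$ and two earlier points of $C$, called the {\bf parents} of $h$.
\item Every other member of $Z$ has at most one point of its support in $C$.
\item $\sum_{h\in C'}\left(z_h(a)^2+z_h(b)^2\right)<\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Enumerate $Z$. We build a list $C_0$, starting with $1,\dots,8$. At each step take the first member of $Z$, if there is one, whose support consists of two listed points and one unlisted point $h$. Call this member $z_h$, call the two listed points the parents of $h$, and append $h$ to the list. No member is used twice, so none remains eligible forever. Hence any member of $Z$ with at least two points of its support in $C_0$ is supported in $C_0$.

The list $C_0$ is infinite. Indeed, any two coordinates $m\ne n$ lie in a common support, since $(e_m,e_n)$ does not split $Z$. If $|C_0|=N<\infty$, Lemma \ref{relations} would give $\binom N2\le3(N+1)$, which is false for $N\ge8$.

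Call a member of $Z$ \emph{extra} if it is supported in $C_0$ and is not one of the $z_h$. For $N\ge 8$, the first $N$ points of $C_0$ contain the supports of $N-8$ of the $z_h$. By Lemma \ref{relations}, there are therefore at most nine extra members. Call a point of $C_0$ \emph{late} if it comes after $1,\dots,8$ and after the supports of all extra members.

Let $a,b$ be late points such that $a$ comes before $b$ and is not a parent of $b$. Let $C(a,b)$ be the smallest subset of $C_0$ which contains $a$ and $b$, and which contains $h$ whenever it contains both parents of $h$. Put $C'(a,b)=C(a,b)\setminus\{a,b\}$. By induction, all points of $C'(a,b)$ come after $b$. With the order inherited from $C_0$, the set $C(a,b)$ satisfies (1).

To check (2), let $z\in Z$ have at least two points of its support in $C(a,b)$. Then $z$ is supported in $C_0$ and is not extra, so $z=z_h$ for some $h\in C_0$. If both parents of $h$ lie in $C(a,b)$, then $h\in C'(a,b)$, as required. Otherwise $h$ and exactly one of its parents lie in $C(a,b)$. This forces $h\in\{a,b\}$. Since parents come earlier, $h=b$ and $a$ is a parent of $b$, which we excluded.

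It remains to choose $a$ and $b$ so that (3) holds. Let $B$ be an upper Riesz bound for both bases, so that $\sum_{z\in Z}z(c)^2\le2B$ for every $c$. Choose an integer $M>4B/\eta$ and distinct late points $a_1,\dots,a_{M+2}$. Choose $b$ after all of them, and so far along $C_0$ that
\[ \sum_{h\text{ after }b}z_h(a_i)^2<\frac\eta2\quad\mbox{for all }i.\]
After relabeling, none of $a_1,\dots,a_M$ is a parent of $b$.

The sets $C'(a_i,b)$, $1\le i\le M$, are pairwise disjoint. For if $h$ were the first point common to $C'(a_i,b)$ and $C'(a_j,b)$, then both parents of $h$ would lie in $C(a_i,b)\cap C(a_j,b)$. But $b$ is the only point of this intersection which comes before $h$. Hence for some $i\le M$,
\[ \sum_{h\in C'(a_i,b)}z_h(b)^2\le\frac{2B}M<\frac\eta2,\]
and we take $C=C(a_i,b)$.
\end{proof}

We next try to build a splitting pair supported in $C$, one coordinate at a time. The construction depends on a set $P\subset C'$ of coordinates which we allow ourselves to use.

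Let $S$ be the smallest set containing $a$, $b$, and every $h\in P$ whose two parents lie in $S$. Put $S'=S\setminus\{a,b\}$, so that $S'\subset P$. A {\bf link} is a vector $z_h$ such that $h\in C'\setminus S$ and both parents of $h$ lie in $S$. Note that then $h\notin P$. We regard each link as an edge joining the two parents, and so obtain the {\bf link graph} on $S$.

Suppose that $a$ and $b$ lie in different components of the link graph. Color the component of $a$ red and the rest of $S$ blue. Call $h\in S'$ {\bf mixed} if its parents have different colors, and in that case let $\pi(h)$ be the parent with the same color as $h$. Define a sequence $w$ recursively by
\begin{equation}\label{w}
w(a)=w(b)=1,\qquad w(h)=-\frac{z_h(\pi(h))}{z_h(h)}\,w(\pi(h))\quad\mbox{for mixed }h,
\end{equation}
and $w=0$ at all other coordinates.

\begin{lemma}\label{color}
In the setting of Lemma \ref{free}, let $P\subset C'$. If $a$ and $b$ lie in different components of the link graph, then $w\notin\ell_2$.
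\end{lemma}

\begin{proof}
Suppose $w\in\ell_2$. Let $u$ and $v$ be its restrictions to the red and the blue points. Both are non-zero. We show that $(u,v)$ splits $Z$, contradicting phase retrieval.

If $h$ is mixed, then by \eqref{w} whichever of $u,v$ has the color of $h$ is orthogonal to $z_h$. If $h\in S'$ is not mixed, or if $z_h$ is a link, then $w(h)=0$ and the parents of $h$ have the same color. So one of $u,v$ vanishes on $\supp z_h$. Every remaining member of $Z$ has at most one point of its support in $S$, so again one of $u,v$ vanishes on that support.
\end{proof}

Our two lower bounds come from two choices of $P$.

\begin{theorem}\label{circle}
If $X$ and $Y$ are $3$-sparse Riesz bases of $\ell_2$ and $X\cup Y$ does phase retrieval, then
\[ \|I-T_X\|^2+\|I-T_Y\|^2\ge1.\]
\end{theorem}

\begin{proof}
Suppose the left side equals $\rho^2$ with $0\le\rho<1$. Call $m$ the \emph{index} of $x_m$ and of $y_m$. We have $x_m(m),y_m(m)\ge1-\rho$, so each member of $X\cup Y$ has its index in its support. Apply Lemma \ref{free} with $\eta=(1-\rho)^2$. By (3), no $z_h$ with $h\in C'$ has index $a$ or $b$. Let
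\[ P=\{h\in C': z_h\mbox{ has index }h\}.\]

The index of a link is then one of its two endpoints, and it lies in $S'$. Each $m\in S'$ is the index of exactly two members of $X\cup Y$, one of which is $z_m$. So distinct links have distinct indices. A path from $a$ to $b$ with $n$ interior vertices would have $n+1$ links, all indexed by interior vertices, which is impossible. Thus $a$ and $b$ lie in different components, and $w$ is defined.

Let $u_N$ be the restriction of $w$ to the red points among the first $N$ points of $C$. If $h\ne a$ lies in the support of $u_N$, then $h$ is mixed, $z_h\in\{x_h,y_h\}$, and $\langle u_N,z_h\rangle=0$ by \eqref{w}. Hence
\[ u_N(h)=\langle u_N,e_h-z_h\rangle\]
is the $h$th coordinate of $(I-T_X)^*u_N$ or of $(I-T_Y)^*u_N$. It follows that
\[ \|u_N\|^2\le1+\|(I-T_X)^*u_N\|^2+\|(I-T_Y)^*u_N\|^2\le1+\rho^2\|u_N\|^2.\]
So $\|u_N\|^2\le(1-\rho^2)^{-1}$ for all $N$. The same holds for the blue points. Thus $w\in\ell_2$, contradicting Lemma \ref{color}.
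\end{proof}

An almost orthonormal basis need not be close to $\{e_i\}_{i=1}^\infty$, so the next result requires its own argument.

\begin{theorem}\label{ratio}
If $X$ and $Y$ are $3$-sparse Riesz bases of $\ell_2$ and $X\cup Y$ does phase retrieval, then $\max\{\kappa(X),\kappa(Y)\}\ge3/2$.
\end{theorem}

\begin{proof}
Suppose not. After multiplying each basis by a constant, both have upper bound $1$ and a common lower bound $A>2/3$. Fix $\theta$ with $2/3<\theta<A$, so that $2(1-\theta)<\theta$. Apply Lemma \ref{free} with $\eta=A-\theta$, and let
\[ P=\{h\in C': z_h(h)^2\ge\theta\}.\]

First we show that $a$ and $b$ lie in different components of the link graph. Suppose there is a path from $a$ to $b$, with distinct vertices, $n$ of which are interior. Consider its $n+1$ links and the $n$ vectors $z_f$ with $f$ an interior vertex. One of the bases, say $X$, contains at least $n+1$ of these $2n+1$ vectors. Let $d$ be the number of interior vertices $f$ with $z_f\in X$. Then at most $d$ links of the path are outside $X$, while these $d$ vertices cut the path into $d+1$ pieces. So there is a piece all of whose links belong to $X$.

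Let $\lambda_1,\dots,\lambda_r$ be the links of this piece. Let $V$ be its set of vertices other than $a,b$, and let $E$ be its set of endpoints other than $a,b$. Then $z_f\in X$ for $f\in E$, $|E|\le2$, and $|V|=r-1+|E|$. So there is a vector
\[ \xi=\sum_{j=1}^r d_j\lambda_j+\sum_{f\in E}c_fz_f,\qquad \sum_j d_j^2+\sum_f c_f^2=1,\]
which vanishes on $V$. The lower Riesz bound gives $\|\xi\|^2\ge A$. We estimate $\xi$ on the three remaining sets of coordinates.

Outside $S$ only the links contribute. Each link $z_h$ contributes at its own coordinate $h\notin P$, so
\[ \sum_{m\notin S}\xi(m)^2\le\theta\sum_jd_j^2.\]
On $S'\setminus V$ only the $z_f$ contribute. Since $\|z_f\|^2-z_f(f)^2\le1-\theta$ and $|E|\le2$,
\[ \sum_{m\in S'\setminus V}\xi(m)^2\le2(1-\theta)\sum_fc_f^2\le\theta\sum_fc_f^2.\]
Finally, $\xi(a)^2+\xi(b)^2<\eta$ by the Cauchy--Schwarz inequality and Lemma \ref{free}(3). Altogether $\|\xi\|^2<\theta+\eta=A$, a contradiction. So $a$ and $b$ lie in different components, and $w$ is defined.

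Now we show that $w\in\ell_2$. Fix $g\in S$, and let $H$ be a finite set of mixed points $h$ with $\pi(h)=g$ and $z_h\in X$. All points of $H$ have the color of $g$, while their parents other than $g$ have the opposite color. So no point of $H$ is a parent of another. Put
\[ \mu=\sum_{h\in H}z_h(g)^2,\qquad \zeta=\sum_{h\in H}z_h(g)\,z_h.\]
Then $\zeta(g)=\mu$, and $\zeta(h)=z_h(g)z_h(h)$ for $h\in H$. By the upper Riesz bound,
\[ \mu^2+\theta\mu\le\|\zeta\|^2\le\mu,\]
so $\mu\le1-\theta$. The same holds with $Y$ in place of $X$. By \eqref{w},
\[ \sum_{h:\,\pi(h)=g}w(h)^2\le \nu\, w(g)^2,\qquad\mbox{where }\nu=\frac{2(1-\theta)}\theta<1.\]
Let $\Sigma_N$ be the sum of $w(h)^2$ over the first $N$ points of $C$. Since $\pi(h)$ comes before $h$, we get $\Sigma_N\le2+\nu\Sigma_N$. So $w\in\ell_2$, contradicting Lemma \ref{color}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main1} and \ref{main2}]
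The existence statements in Theorem \ref{main1} follow from Theorem \ref{examples}. The rest follows from Theorems \ref{two} and \ref{ratio}.

In Theorem \ref{main2}, the implication $(1)\Rightarrow(2)$ follows from Theorem \ref{circle}. For the converse, put
\[ (\sigma,\tau)=(\rho_1^2+\rho_2^2)^{-1/2}(\rho_1,\rho_2).\]
Then $\sigma<\rho_1$ and $\tau<\rho_2$, and we apply Theorem \ref{examples}(2) with $\epsilon$ small.
\end{proof}

\begin{remark}
Theorems \ref{circle} and \ref{ratio} are special to two bases. Let $\{g_m\}_{m=1}^\infty$ enumerate $\{e_i+e_j\}_{i<j}$, and let $s_m>0$ with $\sum_m s_m^2$ small. Then $\{e_m\}$, $\{e_m+s_mg_m\}$ and $\{e_m-s_mg_m\}$ are three $3$-sparse Riesz bases, as close to the unit vector basis as we like. Their union does phase retrieval by \cite[Example 2.9]{BCCHT} and the identity
\[ \langle x,e_m+s_mg_m\rangle^2+\langle x,e_m-s_mg_m\rangle^2=2\langle x,e_m\rangle^2+2s_m^2\langle x,g_m\rangle^2.\]
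On the other hand, no finite number $r$ of $2$-sparse Riesz sequences does phase retrieval. Every two-element set of coordinates would have to be a support, and this gives $\binom N2\le rN$ for all $N$.
\end{remark}

\section{A Constant Which Is Not Known}\label{open}

Take $\sigma=\tau=1/\sqrt2$ in Theorem \ref{examples}(2), and multiply each $p_j$ with $j\ge1$ by $\sqrt2$. This does not affect phase retrieval or sparsity. After the same rescaling, the Gram matrices of $\{x_m^0\}$ and $\{y_m^0\}$ are block diagonal, with blocks
\[ (1)\qquad\mbox{and}\qquad\begin{pmatrix}1&-1/\sqrt2\\-1/\sqrt2&1\end{pmatrix}.\]
So as $\epsilon\to0$ the Riesz bounds of both bases tend to $1\pm1/\sqrt2$, whose ratio is $3+2\sqrt2$. Together with Theorem \ref{ratio}, this places the constant in the following problem between $3/2$ and $3+2\sqrt2$.

\begin{problem}
What is the infimum of $\max\{\kappa(X),\kappa(Y)\}$ over all pairs of $3$-sparse Riesz bases of $\ell_2$ whose union does phase retrieval?
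\end{problem}

\end{document}
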